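# Dry friction as the mesh limit of pathfollowing for MPCCs with transversal switches

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pathfollowing for the parametric mathematical programs with complementarity constraints (MPCCs) that arise when a fixed-grid Runge–Kutta scheme is applied to a control problem with discontinuous dynamics. We treat finitely many control parameters and transversal switches whose times can be controlled independently. We assume a second order condition, and a condition on the scheme that always holds for the Euler and midpoint rules. Under a nondegeneracy condition we prove that, for every pivoting rule, the limits of active set pathfollowing under mesh refinement are dry friction evolutions of the switching times. The energy is the optimal value of the continuous problem for prescribed switching times. The friction coefficient is explicit, and it is positive at a solution whenever the adjoint jumps. Under diagonal dominance the limit is unique and is approached to first order. Below the friction threshold, the penalty method with a large parameter also sticks, at strict local minimizers of the MPCC. Every friction law with a smooth energy and smooth positive coefficients occurs as such a limit.

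**Keywords** Parametric optimization · Pathfollowing · Complementarity constraints · Switched systems · Rate-independent evolution

## 1 Introduction

We ask which curve a pathfollowing method computes when its MPCC is a fine discretization of a switched control problem. The underlying problem is

$$
\begin{aligned}
\min_{u\in\mathbb R^m}\ &\Phi(y(T))\\
\text{s.t. }&\dot y=f(y,\alpha):=f_0(y)+\sum_{p=1}^q\alpha_p g_p(y),\qquad y(0)=y^0(u,t),\\
&\alpha_p\in\Theta(c_p(y)),\quad p=1,\dots,q,
\end{aligned}\tag{OCP$(t)$}
$$

where $\Theta(z)$ equals $\{0\}$, $[0,1]$ or $\{1\}$ for $z<0$, $z=0$ or $z>0$. Physical time is $r\in[0,T]$, and $t\in[0,1]$ is the parameter. Additional states can carry $u$, $t$ and a running cost. To cover piecewise constant controls, we let $f_0$ and $g_p$ change at finitely many fixed *breakpoints*, which belong to every grid. All data are smooth. Only a bounded region of states matters, so we take the data and their derivatives to be bounded.

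Consider a Runge–Kutta scheme $(A,b)$ with $n_s$ stages, positive weights summing to one, and step $h=T/N$. We order the stages $k=(n,i)$ lexicographically and put $b_k=b_i$ and $r_k=nh$. The discretized problem is

$$
\begin{aligned}
\min\ &\Phi(y_N)\\
\text{s.t. }&y_0=y^0(u,t),\qquad y_n=y_{n-1}+h\sum_i b_i f(Y_{(n,i)},\alpha_{(n,i)}),\\
&Y_{(n,i)}=y_{n-1}+h\sum_{i'}a_{ii'}f(Y_{(n,i')},\alpha_{(n,i')}),\\
&c(Y_k)=\lambda_k^+-\lambda_k^-,\qquad 0\le\alpha_k\perp\lambda_k^-\ge0,\qquad 0\le1-\alpha_k\perp\lambda_k^+\ge0 .
\end{aligned}\tag{MPCC$_h(t)$}
$$

Kungurtsev and Jäschke (2023) proposed two methods for parametric MPCCs, motivated by model predictive control of processes with switches. One follows a penalty problem, and the other follows active set branches in order to trace B-stationary points. Their guarantees compare the iterates with solutions of the MPCC. The application calls for a comparison with solutions of OCP$(t)$.

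Our main contribution is to identify the limit of active set pathfollowing as $h\to0$. Suppose that trajectories cross switching surfaces transversally at times $\tau_1<\dots<\tau_K$. Let $V(\tau,t)$ be the locally optimal cost when these times are prescribed, and let $\nu_j$ be the multiplier for the $j$th prescription. Solutions of OCP$(t)$ satisfy $\nabla_\tau V=0$. Under the assumptions of Sect. 2.2 and a nondegeneracy condition, the computed switching times instead obey, in the limit and between possible jumps,

$$
0\in\partial_jV(\tau,t)+\mu_j(\tau,t)\,\operatorname{Sign}\Big(\frac{d\tau_j}{dt}\Big),\qquad \mu_j=|\partial_jV-2\hat v_j\nu_j|.\tag{1}
$$

Here $\partial_j=\partial/\partial\tau_j$, $\operatorname{Sign}(0)=[-1,1]$, and $\hat v_j>0$ is a crossing speed determined by the scheme. This is Coulomb's law of dry friction: a switch stays where it is until the force $|\partial_jV|$ reaches the threshold $\mu_j$.

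Theorem 3.4 proves this law, including a description of the jumps. Theorem 3.5 gives a first order error bound under diagonal dominance. Theorem 3.1 shows that the region below the threshold is filled with regular local minimizers, both of the MPCC and of its penalty problem. Consequently, passing from C-stationarity to B-stationarity does not remove the effect. Nor does raising the order within the class of schemes we consider.

### 1.1 Previous literature

The closest work is Stewart and Anitescu (2010). They showed that fixed-step discretizations of discontinuous dynamics give wrong sensitivities however small the step, and that smoothing repairs this if the step is small relative to the smoothing parameter. Nurkanović et al. (2020) showed that these effects, including artificial local minimizers, carry over to complementarity formulations. Baumrucker and Biegler (2009) and Nurkanović et al. (2024) avoid them by making the step lengths variables. The existence of artificial minimizers is therefore known. We know of no earlier result that determines how a pathfollowing method moves among them.

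For a fixed MPCC, solution paths are studied in Scheel and Scholtes (2000) and Bouza et al. (2008). Nurkanović et al. (2026) analyze solution jumps and real-time tracking for a given discrete-time problem.

In mechanics it is known that small oscillations of an energy can produce dry friction in a limit (Abeyaratne et al. 1996; Mielke 2012). We take this viewpoint from that literature, and the arclength parametrization of jumps from Efendiev and Mielke (2006). Our dominance condition is of the kind used for oblique reflection by Harrison and Reiman (1981).

## 2 Background

### 2.1 Optimality conditions and constraint qualifications

A complementarity pair is *biactive* if both of its variables vanish. The *tightened* nonlinear program (NLP) at a feasible point fixes at zero every complementarity variable that vanishes there. MPCC-LICQ is the linear independence constraint qualification (LICQ) for this NLP, and the point is *W-stationary* if it is a KKT point of it. A complementarity variable $z$ enters the Lagrangian through a term $-\sigma z$.

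A W-stationary point is *C-stationary* if the two multipliers of each biactive pair have a nonnegative product. It is *S-stationary* if both are nonnegative.

An *index set* $I$ selects one variable from each pair. The *index $I$ NLP* fixes the selected variables at zero and keeps the others, the *free* ones, nonnegative. A point is *B-stationary* if it is a KKT point of every such NLP for which it is feasible.

We use two facts from Scheel and Scholtes (2000).

- Under MPCC-LICQ the multipliers are unique, and B-stationarity is equivalent to S-stationarity.
- A W-stationary point is a strict local minimizer if all its biactive multipliers are positive and the second order sufficient condition (SOSC) holds for the tightened NLP.

### 2.2 Properties of the parametric solution path

Fix modes $\alpha^0,\dots,\alpha^K\in\{0,1\}^q$, where $\alpha^j$ differs from $\alpha^{j-1}$ in exactly one component $p(j)$. Put $\varphi_j=c_{p(j)}$ if this component rises, and $\varphi_j=-c_{p(j)}$ otherwise. Put $d_j=f(\cdot,\alpha^j)-f(\cdot,\alpha^{j-1})$.

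For $0=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=T$, let $\bar\alpha(r;\tau)=\alpha^j$ on $(\tau_j,\tau_{j+1}]$. Let $y(r)=y(r;u,\tau,t)$ solve $\dot y=f(y,\bar\alpha)$ with $y(0)=y^0(u,t)$. The problem with prescribed switching times is

$$
\min_u\ J(u,\tau,t):=\Phi(y(T))\quad\text{s.t.}\quad\psi_j(u,\tau,t):=\varphi_j(y(\tau_j))=0,\quad j=1,\dots,K.\tag{2}
$$

**Assumption 1** There are a compact convex set $\Omega$ of switching times with nonempty interior, and smooth maps $\bar u,\nu$ on $D=\Omega\times[0,1]$, such that the following hold throughout $D$.

- (a) No $\tau_j$ is a breakpoint.
- (b) The pair $(\bar u,\nu)$ is a KKT pair of (2), with Lagrangian $J+\nu^T\psi$, at which the LICQ and the SOSC hold.
- (c) The trajectory $\bar y=y(\cdot;\bar u,\tau,t)$ satisfies $\bar\alpha_p\in\Theta(c_p(\bar y))$, and $c_p(\bar y(r))=0$ only for $(p,r)=(p(j),\tau_j)$. The crossing speeds
$$v_j^-=\nabla\varphi_j^Tf(\bar y(\tau_j),\alpha^{j-1}),\qquad v_j^+=\nabla\varphi_j^Tf(\bar y(\tau_j),\alpha^{j})$$
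are positive.

By the implicit function theorem, the assumption holds locally around any point $(\tau,t)$ at which (a)–(c) hold. The LICQ says that the controls can move the $K$ switching times independently. The adjoint jumps by $-\nu_j\nabla\varphi_j$ at $\tau_j$.

Define $V(\tau,t)=J(\bar u,\tau,t)$. The matrix $\partial\psi/\partial\tau$ is triangular with diagonal entries $v_j^-$. Hence OCP$(t)$ is locally the same as minimizing $J$ over $(u,\tau)$ subject to $\psi=0$, and its stationary points in this family are the zeros of $\nabla_\tau V$. The envelope formula gives

$$
\partial_jV=\partial_jJ+\sum_{j'\ne j}\nu_{j'}\,\partial_j\psi_{j'}+\nu_jv_j^-.\tag{3}
$$

Let $a_i$ denote the $i$th row of $A$, and put

$$v_{j,i}=v_j^-+\frac{a_{ii}}{b_i}(v_j^+-v_j^-).$$

**Assumption 2** For every $j$, throughout $D$:

- (a) For all $w,w'\in\{v_j^-,v_j^+\}^{n_s}$ we have $(a_{i+1}-a_i)^Tw>0$ for $i<n_s$, and $(b-a_{n_s})^Tw+a_1^Tw'>0$.
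- (b) The maximum $\hat v_j=\max_iv_{j,i}$ is positive and is attained at a fixed index $i_j$.

Part (a) says that the stages cross the surface in their natural order. Both parts always hold for explicit Euler, the implicit midpoint rule and implicit Euler, with $\hat v_j$ equal to $v_j^-$, $(v_j^-+v_j^+)/2$ and $v_j^+$, respectively.

For Gauss and Radau IIA schemes of any order, (a) holds if $v_j^+/v_j^-$ is close enough to one. For two-stage Radau IIA, any ratio in $(1/5,5)$ suffices. Part (b) holds for every Gauss scheme, since $a_{ii}=b_i/2$. It holds for Radau IIA if $v_j^+-v_j^-$ does not change sign.

Finally, define the smooth functions

$$
G_j=\hat v_j\nu_j,\qquad F_j=\partial_jV-G_j,
$$

and let $\mu_j=|F_j-G_j|$, as in (1). Then

$$
2\max(F_j,G_j)=\partial_jV+\mu_j,\qquad 2\min(F_j,G_j)=\partial_jV-\mu_j.\tag{4}
$$

We call $(\tau,t)$ *pinned* if $|\partial_jV|\le\mu_j$ for all $j$, or equivalently if $F_jG_j\le0$ for all $j$. At a zero of $\nabla_\tau V$ we have $\mu_j=2\hat v_j|\nu_j|$. If the adjoint jumps at every switch, a whole neighborhood of such a point is pinned.

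### 2.3 Structure of the discretized problem

Assumptions 1 and 2 are in force from now on. Fix a compact set $\Omega_0\subset\operatorname{int}\Omega$. We choose $\omega>0$ small, then $\delta>0$ small relative to $\omega$, and then take $h$ small. Constants $C$ and $O(\cdot)$ are uniform in $h$, $t$ and the points considered.

The Runge–Kutta equations determine the states as smooth functions of $(u,\alpha,t)$. We eliminate the states, which does not affect the notions of Sect. 2.1, and write $J_h=\Phi(y_N)$. Put

$$\varepsilon(\alpha,\tau)=h+h\sum_k|\alpha_k-\bar\alpha(r_k;\tau)|.$$

Let $\mathcal N(t)$ be the set of feasible points $x$ of MPCC$_h(t)$ such that

$$
|u-\bar u(\bar\tau,t)|+\varepsilon(\alpha,\bar\tau)\le\delta\quad\text{for some }\bar\tau\in\Omega_0.\tag{5}
$$

Let $M(r,r')$ be the transition matrix of the equation $\dot y=f(y,\bar\alpha)$ linearized along $y(\cdot)$.

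**Lemma 2.1** *Let $u$ range over a bounded set, let $\tau\in\Omega$, let the entries of $\alpha$ lie in $[0,1]$, and put $\varepsilon=\varepsilon(\alpha,\tau)$. Then $Y_k-y(r_k)$ and $y_n-y(nh)$ are $O(\varepsilon)$, and so are their first and second derivatives in $u$. For $n\le n'$,*

$$\frac{\partial y_{n'}}{\partial y_n}=M(n'h,nh)+O(\varepsilon).$$

*For $k=(n,i)$,*

$$\frac{\partial y_n}{\partial\alpha_{k,p}}=hb_ig_p(y_n)+O(h^2),\qquad\frac{\partial Y_{(n,i')}}{\partial\alpha_{k,p}}=ha_{i'i}g_p(y_n)+O(h^2).$$

*Proof* Since $f$ is affine in $\alpha$, one step reads

$$y_n=y_{n-1}+hf\Big(y_{n-1},\sum_ib_i\alpha_{(n,i)}\Big)+O(h^2),\qquad Y_{(n,i)}=y_{n-1}+O(h).$$

The values $y(nh)$ satisfy the same recursion with $\bar\alpha(nh;\tau)$ in place of the weighted sum. The exceptions are the at most $K$ steps that contain a switch, where the defect is $O(h)$. The defects therefore sum to $O(\varepsilon)$, and the discrete Gronwall inequality bounds the state error.

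Differentiating the scheme with respect to an initial value gives the same scheme for the variational equations. These are again affine in $\alpha$, so the same argument bounds the derivatives. The last two formulas follow by differentiating the equations of one step. □

Given (5), *window $j$* consists of the stages with $|r_k-\bar\tau_j|\le\omega$. For small $\omega$ the windows are disjoint and avoid the breakpoints. Call $(k,p)$ *critical* if $k$ lies in some window $j$ and $p=p(j)$.

In window $j$, put $\theta_k=\alpha_{k,p(j)}$ if $\varphi_j=c_{p(j)}$, and $\theta_k=1-\alpha_{k,p(j)}$ otherwise. After renaming $\lambda^\pm$ if necessary, the constraints for a critical pair are

$$\varphi_j(Y_k)=\lambda_k^+-\lambda_k^-,\qquad0\le\theta_k\perp\lambda_k^-\ge0,\qquad0\le1-\theta_k\perp\lambda_k^+\ge0.$$

**Lemma 2.2** *Let $(u,\alpha)$ satisfy (5), with the entries of $\alpha$ in $[0,1]$.*

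- *(a) If $(k,p)$ is not critical, then $|c_p(Y_k)|\ge1/C$ and $\Theta(c_p(Y_k))=\{\bar\alpha_p(r_k;\bar\tau)\}$. Moreover, $\varphi_j(Y_k)$ is negative at the first stage of window $j$ and positive at the last.*
- *(b) Suppose that $\alpha_{k,p}=\bar\alpha_p(r_k;\bar\tau)$ for all noncritical pairs, as is the case at feasible points. Then $\varphi_j(Y_{k+1})-\varphi_j(Y_k)\ge h/C$ within window $j$.*

*Proof* Part (a) holds for $\bar y$ with a uniform margin, by Assumption 1(c) and compactness. It transfers to the stages because $Y_k=\bar y(r_k)+O(\delta)$ by Lemma 2.1.

For (b), the stages of window $j$ lie within $O(\omega)$ of $\bar y(\bar\tau_j)$. Thus

$$\nabla\varphi_j^Tf(Y_k,\alpha_k)=(1-\theta_k)v_j^-+\theta_kv_j^++O(\omega).$$

Up to $O(h\omega)$, the increment of $\varphi_j$ is $h$ times one of the linear forms in Assumption 2(a), evaluated at these convex combinations. The forms are uniformly positive at the extreme values, and hence at all convex combinations. □

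At a point of $\mathcal N(t)$, each window therefore contains at most one *surface stage*, meaning a stage with $\varphi_j(Y_k)=0$. The point lies on one of the following *edges*.

- $E_k$: here $\varphi_j(Y_k)=0$ and $\theta_k\in[0,1]$, with $\theta=0$ before $k$ and $\theta=1$ after $k$.
- $E_{k+1/2}$: here $\varphi_j(Y_k)\le0\le\varphi_j(Y_{k+1})$, with $\theta=0$ up to $k$ and $\theta=1$ after $k$.

The edges form a staircase $\dots,E_{k-1/2},E_k,E_{k+1/2},\dots$, and moving forward along it delays the switch. Consecutive edges meet at *corners*. The corner $(k,1)$, where $\theta_k=1$, joins $E_{k-1/2}$ to $E_k$. The corner $(k,0)$, where $\theta_k=0$, joins $E_k$ to $E_{k+1/2}$.

A window contains a biactive pair exactly when the point is at a corner. An index set for which the point is feasible selects one edge in each window.

Define $\tau_j(x)=r_k$ for the first stage of window $j$ with $\theta_k>0$. Then $\varepsilon(\alpha,\tau(x))=O(h)$ and $|\tau(x)-\bar\tau|\le C\delta$. In particular, $\tau(x)\in\Omega$ and $|u-\bar u(\tau(x),t)|\le C\delta$.

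Away from surface stages, each equation $c_p(Y_k)=\lambda^+-\lambda^-$ can be solved for its positive $\lambda$. The remaining active constraints are bounds on $\alpha$ and the equations $\varphi_j(Y_{k_j})=0$ at the surface stages $k_j$. The $u$-gradients of the latter are $\nabla_u\psi_j+O(h)$, which are linearly independent. So MPCC-LICQ holds on $\mathcal N(t)$.

At a W-stationary point, the equations away from surface stages have multiplier zero. Let $\nu_j^h$ be the multiplier of $\varphi_j(Y_{k_j})-\lambda^++\lambda^-=0$, and set $\nu_j^h=0$ if window $j$ has no surface stage. Put

$$L_h=J_h+\sum_j\nu_j^h\varphi_j(Y_{k_j}),\qquad F_j^h=-\frac1{hb_{k_j}}\frac{\partial L_h}{\partial\theta_{k_j}},$$

where $F_j^h$ is defined only if there is a surface stage. W-stationarity gives $\nabla_uL_h=0$, and it gives $F_j^h=0$ if $0<\theta_{k_j}<1$. At a corner, stationarity in $\theta_k$ and $\lambda_k^\pm$ gives the multipliers

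$$
\begin{aligned}
(-hb_kF_j^h,\ \nu_j^h)&\quad\text{for the pair }(\theta_k,\lambda_k^-)\text{ at }(k,0),\\
(hb_kF_j^h,\ -\nu_j^h)&\quad\text{for the pair }(1-\theta_k,\lambda_k^+)\text{ at }(k,1).
\end{aligned}\tag{6}
$$

**Lemma 2.3** *Let $x\in\mathcal N(t)$ be W-stationary, and evaluate all continuous quantities at $(\tau(x),t)$. Then $|u-\bar u|+|\nu^h-\nu|\le Ch$. If $k_j=(n,i)$ is a surface stage, then*

$$F_j^h=\partial_jV-\nu_jv_{j,i}+O(h).\tag{7}$$

*In particular, $F_j^h=F_j+O(h)$ if $i=i_j$.*

*Proof* The sequence $\varphi_j(Y_k)$ changes sign within $O(h)$ of $\tau_j(x)$. By Lemma 2.1 and $\nabla_uL_h=0$,

$$\psi(u,\tau(x),t)=O(h),\qquad\nabla_u\big(J+(\nu^h)^T\psi\big)=O\big(h(1+|\nu^h|)\big).$$

Since $|u-\bar u|\le C\delta$ and $\nabla_u\psi$ has full rank, the second relation implies $|\nu^h-\nu|\le C\delta$. The KKT map of (2) has a nonsingular Jacobian at $(\bar u,\nu)$. By compactness, it has a Lipschitz inverse on a neighborhood of uniform size. This proves the first estimate.

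For $r>\tau_j$ we have $\partial y(r)/\partial\tau_j=-M(r,\tau_j)d_j(y(\tau_j))$. Comparing this with Lemma 2.1 for $k=k_j$ gives

$$
\begin{aligned}
\partial J_h/\partial\theta_k&=-hb_i\,(\partial_jJ+O(h)),\\
\partial\varphi_{j'}(Y_{k_{j'}})/\partial\theta_k&=-hb_i\,(\partial_j\psi_{j'}+O(h))\qquad(j'\ne j),\\
\partial\varphi_j(Y_k)/\partial\theta_k&=ha_{ii}\,(v_j^+-v_j^-+O(h)).
\end{aligned}
$$

In the second line both derivatives vanish if $j'<j$. Adding the three lines with weights $1$, $\nu_{j'}^h$ and $\nu_j^h$, and using (3), we obtain

$$F_j^h=\partial_jV-\nu_jv_j^--\nu_j\frac{a_{ii}}{b_i}(v_j^+-v_j^-)+O(h).$$

This is (7). □

**Lemma 2.4** *Let $\tau\in\Omega_0$, and choose for each $j$ a corner whose stage is within $O(h)$ of $\tau_j$. For every $t$ there is a W-stationary point of $\mathcal N(t)$ at these corners, with $|u-\bar u(\tau,t)|\le Ch$. It depends smoothly on $t$ and satisfies the SOSC for the tightened NLP.*

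*Proof* The corners determine $\alpha$. With this $\alpha$, minimize $J_h$ over $u$ subject to $\varphi_j(Y_{k_j})=0$ for all $j$. By Lemma 2.1, this problem is an $O(h)$ perturbation of (2) in the $C^2$ norm with respect to $u$. The inverse function theorem gives a locally unique KKT pair within $O(h)$ of $(\bar u,\nu)$. It is smooth in $t$ and satisfies the SOSC.

By Lemma 2.2, all $c_p(Y_k)$ have the signs required by $\alpha$. The point is therefore feasible for the MPCC, and the problem just solved is its tightened NLP in reduced form. □

## 3 Algorithms

### 3.1 Penalty method

The penalty problem replaces the complementarity conditions by nonnegativity bounds, and adds $\rho$ times the sum of all complementarity products to the objective. Its exactness at S-stationary points for large $\rho$ is classical (Ralph and Wright 2004). Here the threshold for $\rho$ is independent of the mesh.

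**Theorem 3.1** *Let Assumptions 1 and 2 hold.*

- *(a) For small $h$, every C-stationary point $x\in\mathcal N(t)$ satisfies $|\partial_jV|\le\mu_j+Ch$ at $(\tau(x),t)$ for all $j$.*
- *(b) There is $\rho_0$ such that the following holds for every $\eta>0$ and all sufficiently small $h$. Let $\tau\in\Omega_0\cap(h\mathbb Z)^K$ satisfy*
$$|\partial_jV(\tau,t)|\le\mu_j(\tau,t)-\eta\quad\text{for all $j$ and all }t\in[t_1,t_2].$$
*Then there is a smooth path $x(t)\in\mathcal N(t)$, $t\in[t_1,t_2]$, of strict local minimizers of MPCC$_h(t)$ along which $\alpha$ is constant and $|\tau(x(t))-\tau|_\infty\le h$. All biactive multipliers are positive. For $\rho\ge\rho_0$, each $x(t)$ is a local minimizer of the penalty problem at which the LICQ, strict complementarity and the SOSC hold. Different $\tau$ give different points.*

*Proof* (a) By (6) and the conditions preceding it, for each $j$ either $\nu_j^h=0$ or $F_j^h\nu_j^h\le0$. If $\nu_j\le Ch$, then $G_j\le Ch$. Otherwise $\nu_j^h>0$ by Lemma 2.3, so $F_j^h\le0$. In that case (7) gives

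$$F_j=\partial_jV-\nu_j\hat v_j\le\partial_jV-\nu_jv_{j,i}\le Ch.$$

Thus $\min(F_j,G_j)\le Ch$. Symmetrically, $\max(F_j,G_j)\ge-Ch$. Now use (4).

(b) By (4), $F_j$ and $G_j$ have opposite signs and moduli at least $\eta/2$. Their signs are therefore constant on $[t_1,t_2]$. Let $k_j=(\tau_j/h,i_j)$. Choose the corner $(k_j,0)$ if $G_j>0$, and $(k_j,1)$ if $G_j<0$. Lemma 2.4 supplies the path.

By Lemma 2.3 and (6), all biactive multipliers are positive for small $h$. So the points are strict local minimizers. The biactive stages determine $\tau$, which shows that different $\tau$ give different points.

In the penalty problem, a vanishing variable with MPCC multiplier $\sigma$ has the bound multiplier $\sigma+\rho z$, where $z$ is its partner. This is positive in each of the three possible cases.

- In a biactive pair, $\sigma>0$.
- For any other vanishing $\lambda^\pm$, we have $\sigma=O(1)$ and $z=1$.
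- For any other vanishing $\alpha$ or $1-\alpha$, we have $\sigma=O(h)$ by Lemma 2.1, and $z\ge h/C$ by Lemma 2.2.

In the last two cases it suffices that $\rho\ge\rho_0$, with $\rho_0$ independent of $h$ and $\eta$.

The active constraints are those of the tightened NLP, so the LICQ holds. On their tangent space one factor of every product is fixed at zero. The penalty contributes nothing to the Hessian there, and the SOSC follows from Lemma 2.4. □

The paths in (b) are regular and exactly feasible, so nothing along them prompts a change of $\rho$ or of branch. Yet their switching times do not move.

Counting grid points shows that $\mathcal N(t)$ contains at least $(\operatorname{vol}P-o(1))h^{-K}$ strict local minimizers, where

$$P=\{\tau\in\operatorname{int}\Omega_0:\ |\partial_jV(\tau,t)|<\mu_j(\tau,t)\text{ for all }j\}.$$

By (a), C-stationary points accumulate only at pinned points. So, up to the points where some threshold is attained, C-stationary points and strict local minimizers have the same limit set over $\operatorname{int}\Omega_0$.

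### 3.2 Active set index method

#### 3.2.1 Description of the algorithm

The active set method of Kungurtsev and Jäschke (2023) follows index $I$ NLPs, branches at biactive pairs, and discards a branch that loses B-stationarity. To continue beyond such a loss, we add the usual multiplier-based pivot (compare Fukushima and Tseng 2002). Subproblems are solved exactly, so that predictor-corrector errors play no role.

---

**Algorithm 1** Active set pathfollowing with pivoting

**Input:** $\Delta t>0$, a B-stationary point $x_0\in\mathcal N(0)$, an index set $I_0$ for which $x_0$ is feasible, and $t_0=0$.

For $l=0,1,\dots$

1. Stop if $t_l=1$ and $x_l$ is B-stationary.
2. Take one of the following steps.
   - *Continuation*, allowed if $x_l$ is B-stationary. Keep $I_{l+1}=I_l$ and choose $t_l<t_{l+1}\le\min(t_l+\Delta t,1)$.
   - *Pivot.* Keep $t_{l+1}=t_l$. Choose one or more biactive pairs of $x_l$ whose fixed variable has a nonpositive multiplier. Exchange the fixed and free variables in these pairs to obtain $I_{l+1}$.
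3. Let $x_{l+1}\in\mathcal N(t_{l+1})$ be any KKT point of the index $I_{l+1}$ NLP at $t_{l+1}$.

---

A *run* is any finite sequence produced in this way that stops in Step 1. All choices are arbitrary, and the estimates below are uniform over them.

#### 3.2.2 Theoretical guarantees

In each time step $n$ of window $j$, *mark* the corner $((n,i_j),0)$. Given an index set $I$, let $\xi_j(I)=nh$, where $n$ is the last step whose marked corner precedes the edge selected by $I$. Write $\xi^l=\xi(I_l)$. Then $|\xi^l-\tau(x_l)|_\infty\le2h$. The vector $\xi^l$ changes only in pivots, and by at most $h$ in each component.

**Lemma 3.2** *With all functions evaluated at $(\xi^l,t_l)$:*

- *(a) If $\xi_j^{l+1}>\xi_j^l$, then $F_j\le Ch$ and $G_j\le Ch$.*
- *(b) If $\xi_j^{l+1}<\xi_j^l$, then $F_j\ge-Ch$ and $G_j\ge-Ch$.*
- *(c) If $l=0$ or $t_{l+1}>t_l$, then $\min(F_j,G_j)\le Ch$ and $\max(F_j,G_j)\ge-Ch$ for all $j$.*

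*Proof* In (a) and (b), $x_l$ is at a marked corner $(k,0)$ and the pair $(\theta_k,\lambda_k^-)$ is exchanged. The free variable has a nonnegative multiplier, since $x_l$ is a KKT point. The fixed variable has a nonpositive one, by the pivot rule.

In (a) the move is from $E_k$, where $\theta_k$ is free and $\lambda_k^-$ is fixed. By (6), $F_j^h\le0$ and $\nu_j^h\le0$. In (b) the roles are reversed, and so are both inequalities. The stage number is $i_j$, so Lemma 2.3 gives both claims.

In (c), $x_l$ is B-stationary, hence S-stationary, and Theorem 3.1(a) applies. □

For example, suppose that $\nabla_\tau V(\tau^*,0)=0$ and that all $\nu_j(\tau^*,0)$ are nonzero. Then $F_j$ and $G_j$ have strictly opposite signs near $(\tau^*,0)$. For small $h$, every run that starts near $\tau^*$ keeps $\xi^l$ constant on an interval $[0,t_1]$ that does not depend on $h$. Such runs do not converge to the true solution path if its switching times move on this interval.

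We next check that runs exist.

**Proposition 3.3** *For small $h$ and any $\Delta t$, the choices in Algorithm 1 can be made so that after finitely many steps it either stops or reaches a point with $\tau(x_l)\notin\Omega_0$.*

*Proof* Suppose that $\tau(x_l)\in\Omega_0$, and let $(I,t)$ be the next index set and parameter. Write $\xi=\xi(I)$. Let $S(I,t)$ be the compact set of feasible points of the index $I$ NLP with $|u-\bar u(\xi,t)|\le\delta/2$. It lies in $\mathcal N(t)$. By Lemma 2.4, it contains a point with $J_h\le V(\xi,t)+Ch$.

On this set we have $\psi(u,\xi,t)=O(h)$ and $J_h=J+O(h)$. The SOSC gives

$$J+\nu^T\psi+C|\psi|^2\ge V+|u-\bar u|^2/C.$$

A minimizer of $J_h$ over $S(I,t)$ therefore satisfies $|u-\bar u|=O(\sqrt h)$. It is a local minimizer of the index $I$ NLP, and hence a KKT point. Take it as $x_{l+1}$.

Use a continuation step of maximal length whenever one is allowed. Otherwise some biactive fixed variable has a negative multiplier, and we pivot on it. The old point then belongs to the new set $S(I,t)$, with $|u-\bar u|=O(h)$, and it is not a KKT point of the new NLP. Thus the objective strictly decreases, and no index set recurs at the same $t$. □

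We now state the main result.

**Theorem 3.4** *Let Assumptions 1 and 2 hold, and suppose that $\nu_j$ and $\partial_jV$ have no common zero in $D$, for each $j$. Consider any sequence of runs with $h\to0$ and $\Delta t\to0$.*

*Along a subsequence, the runs converge to a Lipschitz curve $(\tau(s),t(s))\in D$, $s\in[0,1]$, in the following sense. Each run has numbers $0=s_0\le\dots\le s_L=1$, whose gaps tend uniformly to zero, such that*

$$\max_l\Big(|t_l-t(s_l)|+|\tau(x_l)-\tau(s_l)|+|u_l-\bar u(\tau(s_l),t(s_l))|\Big)\to0.$$

*The curve starts at a pinned point, and $t(\cdot)$ is nondecreasing from $0$ to $1$. For almost every $s$ and every $j$,*

$$
\begin{aligned}
t'(s)>0&\ \Longrightarrow\ |\partial_jV|\le\mu_j,\\
\tau_j'(s)>0&\ \Longrightarrow\ \partial_jV\le-\mu_j,\\
\tau_j'(s)<0&\ \Longrightarrow\ \partial_jV\ge\mu_j.
\end{aligned}\tag{8}
$$

Where $t'>0$, the conditions (8) are exactly the friction law (1). An interval on which $t$ is constant describes a jump, during which each moving switch is driven by a force at least as large as its threshold.

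*Proof outline:* Every passage through a marked corner lowers $V$ by a fixed multiple of $h$. This bounds the length of a run and gives compactness. The sign conditions of Lemma 3.2 then pass to the limit.

*Proof* By hypothesis and compactness, $|F_j|+|G_j|\ge\kappa>0$ on $D$. If $\xi_j$ increases in step $l$, then Lemma 3.2(a) gives

$$\partial_jV(\xi^l,t_l)=F_j+G_j\le-\kappa+Ch.$$

The symmetric inequality holds if $\xi_j$ decreases. By Taylor's formula, every pivot therefore satisfies

$$V(\xi^{l+1},t_l)-V(\xi^l,t_l)\le-\frac\kappa2\,|\xi^{l+1}-\xi^l|_1$$

for small $h$. A continuation step changes $V(\xi^l,t_l)$ by at most $C(t_{l+1}-t_l)$. Since $V$ is bounded, summation gives

$$\sum_l|\xi^{l+1}-\xi^l|_1\le C.$$

The polygon through the points $(\xi^l,t_l)$ thus has length between $1$ and $C$. Parametrize it on $[0,1]$ proportionally to arclength, with vertices at $s_l$. The gaps are $O(h+\Delta t)$, and the polygons are uniformly Lipschitz. The Arzelà–Ascoli theorem gives a uniformly convergent subsequence. The controls converge by Lemma 2.3, and the initial point is pinned by Lemma 3.2(c).

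Suppose that $\partial_jV>-\mu_j$ at the point of the limit curve with parameter $\bar s$. By (4), $\max(F_j,G_j)>0$ there. By uniform convergence, this quantity is bounded below by a positive constant on the polygons, for $s$ in a fixed neighborhood of $\bar s$ and all small $h$. Lemma 3.2(a) then excludes any increase of $\xi_j$ in a slightly smaller neighborhood. Hence $\tau_j$ is nonincreasing near $\bar s$. This proves the second implication in (8), and the third is symmetric.

If $|\partial_jV|>\mu_j$ at $\bar s$, then Lemma 3.2(c) excludes continuation steps near $\bar s$ in the same way. So $t$ is constant near $\bar s$, which proves the first implication. □

A further condition rules out jumps and makes the limit independent of the pivoting rule. Call a Lipschitz function $\tau:[0,1]\to\Omega$ a *friction path* if it satisfies (1) almost everywhere.

**Theorem 3.5** *Let Assumptions 1 and 2 hold. Suppose that there is $\gamma>0$ such that, for every $j$, each of the two functions $H\in\{F_j,G_j\}$ either has no zero in $D$ or satisfies*

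$$\partial_jH-\sum_{j'\ne j}|\partial_{j'}H|\ge\gamma\quad\text{on }D.\tag{9}$$

- *(a) Every curve that starts at a pinned point, is Lipschitz, has $t(\cdot)$ nondecreasing from $0$ to $1$, and satisfies (8) is the graph of a friction path.*
- *(b) For small $h$, every friction path $\tau(\cdot)$ and every run satisfy*
$$\max_l\Big(|\tau(x_l)-\tau(t_l)|+|u_l-\bar u(\tau(t_l),t_l)|\Big)\le C\big(h+\Delta t+|\tau(x_0)-\tau(0)|\big).$$

*Consequently, if the hypothesis of Theorem 3.4 also holds and the initial switching times converge, then the whole sequence of runs converges to one friction path.*

*Proof* We start with a comparison estimate. Let $z,z'\in\Omega$ satisfy $z_j-z_j'=|z-z'|_\infty$. Suppose that some $H\in\{F_j,G_j\}$ satisfies $H(z,t)\le\epsilon$ and $H(z',t')\ge-\epsilon$, where $\epsilon\ge0$. Then

$$|z-z'|_\infty\le C(\epsilon+|t-t'|).\tag{10}$$

Indeed, if (9) holds, integration along the segment gives $H(z,t)-H(z',t)\ge\gamma|z-z'|_\infty$. If $H$ has no zero, then it has one sign on $D$ and $\epsilon\ge\min_D|H|>0$. In that case (10) follows from the boundedness of $\Omega$.

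(a) Let the curve be pinned at $s_1$, and let $s_2>s_1$. Put

$$e=\max_{s\in[s_1,s_2]}|\tau(s)-\tau(s_1)|_\infty .$$

Suppose that $e>0$, and let $s^*$ be the first point where it is attained. By symmetry, assume that $\tau_j(s^*)-\tau_j(s_1)=e$ for some $j$.

Then $\tau_j'>0$ on a set of positive measure in every left neighborhood of $s^*$. By (8) and continuity, both $F_j$ and $G_j$ are nonpositive at $s^*$. At $s_1$ one of them is nonnegative. Thus (10) gives

$$e\le C\,(t(s_2)-t(s_1)).\tag{11}$$

The set of pinned $s$ is closed and contains $0$. On a component of its complement, $t$ is constant by (8). Then $\tau$ is constant there by (11), so the component would itself be pinned. Hence every $s$ is pinned, and (11) shows that $\tau$ is a Lipschitz function of $t$.

By (8), this function has $\tau_j$ locally nonincreasing wherever $\partial_jV>-\mu_j$, and locally nondecreasing wherever $\partial_jV<\mu_j$. It therefore satisfies (1). Estimate (11) also bounds the Lipschitz constant of every friction path by $C$.

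(b) Let $e=\max_l|\xi^l-\tau(t_l)|_\infty$, and let $l$ be the first index where it is attained. If $l=0$, then $e\le|\tau(x_0)-\tau(0)|+2h$. Otherwise we may assume by symmetry that, for some $j$,

$$e=\xi_j^l-\tau_j(t_l)>\xi_j^{l-1}-\tau_j(t_{l-1}).$$

If the preceding step was a pivot, then $\xi_j$ increased. By Lemma 3.2(a), both $F_j$ and $G_j$ are at most $Ch$ at $(\xi^l,t_l)$. A friction path is pinned at all times, so one of them is nonnegative at $(\tau(t_l),t_l)$.

If the preceding step was a continuation, then $\tau_j(t_l)<\tau_j(t_{l-1})$. At some intermediate time $\tau_j'<0$ and (1) holds, so both $F_j$ and $G_j$ are nonnegative there. Hence both are at least $-C\Delta t$ at $(\tau(t_l),t_l)$. By Lemma 3.2(c), one of them is at most $C(h+\Delta t)$ at $(\xi^l,t_l)$.

In either case, (10) gives $e\le C(h+\Delta t)$. Lemma 2.3 and $|\xi^l-\tau(x_l)|_\infty\le2h$ complete the proof of (b).

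For the final claim, Theorem 3.4 and (a) provide a friction path with the limiting initial value. Part (b) then applies to the entire sequence. □

The proof of (b) also applies to initial segments of a run. So if a friction path stays in $\operatorname{int}\Omega_0$, then for small $h$ and $\Delta t$, Proposition 3.3 produces complete runs from all sufficiently close B-stationary starting points.

## 4 Examples

### 4.1 Example 1

Every smooth friction law occurs. Let $V$ and $F_1,\dots,F_K$ be arbitrary smooth functions on $D$. Take $m=q=K$, let the clock $r$ be a state, and consider

$$
\begin{aligned}
\min_u\ &V(u,t)+\sum_jF_j(u,t)\,\big(T-z_j(T)-u_j\big)\\
\text{s.t. }&\dot z_j=\alpha_j\in\Theta(r-u_j),\qquad z_j(0)=0.
\end{aligned}
$$

Here $J=V(u,t)+F(u,t)^T(\tau-u)$ and $\psi=\tau-u$. Thus $\bar u=\tau$, the value function is $V$, and $\nu=\nabla_\tau V-F$. All speeds equal one and the SOSC is vacuous. Assumption 1 holds, and Assumption 2 holds for every scheme with positive weights whose stage times increase strictly along the grid.

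We obtain $G=\nabla_\tau V-F$, so the chosen $F_j$ are those of Sect. 2.2. Given any smooth $\mu_j>0$, the choice $F_j=(\partial_jV-\mu_j)/2$ produces the friction coefficients $\mu_j$. The hypothesis of Theorem 3.4 holds, because $G_j-F_j=\mu_j>0$.

### 4.2 Example 2

For a smooth target $\zeta(t)$, consider

$$\min_u\ \tfrac12(u-\zeta(t))^2+z(T)\quad\text{s.t.}\quad\dot z\in\Theta(r-u),\quad z(0)=0.$$

We take $T$ and $\Omega_0$ large enough to contain the paths below. The true solution is $u=\tau=\zeta+1$. We have $F=-1$ and $G=\tau-\zeta$, so every $\tau\ge\zeta$ is pinned.

*Penalty method.* By Theorem 3.1, for small $h$ a grid point with $\tau\ge\zeta+\eta$ yields a regular local minimizer. Its switching time stays fixed as long as this inequality holds.

*Active set method.* Theorem 3.5 applies, and the limit is

$$\tau(t)=\max\Big(\tau(0),\ \max_{t'\le t}\zeta(t')\Big).$$

A rising target is eventually followed with an error of exactly one. A falling target is never followed, however far it moves.

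### 4.3 Example 3

The following problem is based on the test example of Stewart and Anitescu (2010), whose target value is $\zeta=5/3$:

$$\min_u\ \int_0^2y^2\,dr+(y(2)-\zeta(t))^2\quad\text{s.t.}\quad\dot y\in3-2\Theta(y),\quad y(0)=u.$$

For $0<\tau<2$ we have $\bar u=-3\tau$, $v^-=3$ and $v^+=1$. Direct integration gives

$$\partial_\tau V=8\tau^2+6\tau-8+2\zeta,\qquad\nu=2\tau^2+6\tau-8+2\zeta.$$

For implicit Euler, $G=\nu$ and $F=6\tau^2>0$. The pinned set is $\{\nu\le0\}$, and Theorems 3.4 and 3.5 apply on compact subintervals of $(0,2)$.

At $\zeta=5/3$ the true solution is $u\approx-1.428$. By Theorem 3.1, strict local minimizers of the MPCC accumulate at every point of the interval from about $-1.923$ to $0$.

Now start at the true solution. If $\zeta$ decreases, the limiting control never changes. If $\zeta$ increases, it remains unchanged until $\zeta\approx2.346$, by which time the true solution has moved to about $-1.108$.

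### 4.4 Discussion

Formulas (6) and (7) explain the effect. Optimality for the continuous problem requires the two multipliers of a biactive pair to stand in a particular ratio, namely $F_j^h+v_{j,i}\nu_j^h=O(h)$. Stationarity for the MPCC requires only that they have the right signs. An equation is thereby replaced by a pair of inequalities, and the gap between them does not shrink with the mesh. The same formulas show that the computed multipliers reveal the true force $\partial_jV$ at a corner to within $O(h)$.

The results have several restrictions. The number of control parameters is fixed as the grid is refined, and the controls can move the switching times independently. Sliding modes, impacts and additional inequality constraints are not treated. For the penalty method we prove sticking only, and the law of slipping is proved for Algorithm 1. Methods that take nonlocal steps, such as global solves of subproblems with complementarity constraints, may escape the pinned set. Discretizations with variable step lengths are also outside the analysis.

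## 5 Conclusion

We determined the mesh limit of active set pathfollowing for fixed-grid complementarity discretizations of regular control problems with transversal switches. Under the stated assumptions, the switching times evolve by dry friction in the true value function, with a coefficient given explicitly by the adjoint jump, the crossing speeds and the Runge–Kutta scheme. When the adjoint jumps, this coefficient is positive at the true solution. Accurate tracing of B-stationary points then leaves a history-dependent error that mesh refinement does not remove, and equation (1) describes that error.

## References

Abeyaratne R, Chu C, James RD (1996) Kinetics of materials with wiggly energies: theory and application to the evolution of twinning microstructures in a Cu-Al-Ni shape memory alloy. Philos Mag A 73:457–497

Baumrucker BT, Biegler LT (2009) MPEC strategies for optimization of a class of hybrid dynamic systems. J Process Control 19:1248–1256

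Bouza G, Guddat J, Still G (2008) Critical sets in one-parametric mathematical programs with complementarity constraints. Optimization 57:319–336

Efendiev MA, Mielke A (2006) On the rate-independent limit of systems with dry friction and small viscosity. J Convex Anal 13:151–167

Fukushima M, Tseng P (2002) An implementable active-set algorithm for computing a B-stationary point of a mathematical program with linear complementarity constraints. SIAM J Optim 12:724–739

Harrison JM, Reiman MI (1981) Reflected Brownian motion on an orthant. Ann Probab 9:302–308

Kungurtsev V, Jäschke J (2023) Pathfollowing for parametric mathematical programs with complementarity constraints. Optim Eng 24

Mielke A (2012) Emergence of rate-independent dissipation from viscous systems with wiggly energies. Contin Mech Thermodyn 24:591–606

Nurkanović A, Albrecht S, Diehl M (2020) Limits of MPCC formulations in direct optimal control with nonsmooth differential equations. In: Proceedings of the European Control Conference

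Nurkanović A, Pozharskiy A, Diehl M (2026) Real-time algorithms for model predictive control of hybrid dynamical systems. arXiv:2604.18432

Nurkanović A, Sperl M, Albrecht S, Diehl M (2024) Finite elements with switch detection for direct optimal control of nonsmooth systems. Numer Math 156. arXiv:2205.05337

Ralph D, Wright SJ (2004) Some properties of regularization and penalization schemes for MPECs. Optim Methods Softw 19:527–556

Scheel H, Scholtes S (2000) Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math Oper Res 25:1–22

Stewart DE, Anitescu M (2010) Optimal control of systems with discontinuous differential equations. Numer Math 114:653–695
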